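# Reinforcement Learning, One Surprise at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu et al. bound the regret of a reinforcement learning agent in terms of the information it needs and the price it pays per bit. Their theorem requires that retained information never decrease, and it credits every action with what is learned over one fixed horizon. We remove both restrictions. Each timestep may have its own horizon, which may be a stopping time. For bounded information ratios this freedom costs a factor of two, which is sharp. We then use random horizons to study how much an agent must remember. In any bandit problem whose information ratio is bounded at all beliefs, an agent that discards unsurprising data attains the regret bound up to a logarithmic factor. For any class of $N$ Bernoulli bandits and $T$ timesteps, $O(\log N\log T)$ bits of memory suffice, and $\log_2N-1$ can be necessary.

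## 1 Introduction

*"If we remembered everything, we should on most occasions be as ill off as if we remembered nothing."*

William James (1890) said this of people, but an artificial agent must also choose what to keep. A single observation seldom says much, so the agent may have to wait before it can tell whether its data are worth keeping. How long it waits depends on what it already knows. We develop a regret analysis that allows for both waiting and forgetting.

### 1.1 Waiting and Forgetting

Lu et al. (2021) study an agent that seeks a learning target $\chi$ in an environment $\mathcal E$ and holds its knowledge in an epistemic state $P_t$. Let $D_t$ be its shortfall at time $t$. Their main theorem (Section 4.4) assumes that $\mathbb I(\chi;\mathcal E|P_t)$ is nonincreasing. It states that, for every horizon $\tau$ and tolerances $\epsilon_t\ge0$,

$$\mathrm{Regret}(T)\le\sqrt{\mathbb I(\chi;\mathcal E)\sum_{t<T}\Gamma_{\tau,\epsilon,t}}+\sum_{t<T}\epsilon_t,\qquad \Gamma_{\tau,\epsilon,t}=\frac{(\mathbb E[D_t]-\epsilon_t)_+^2}{\big(\mathbb I(\chi;\mathcal E|P_t)-\mathbb I(\chi;\mathcal E|P_{t+\tau})\big)/\tau}.\tag{1}$$

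One value of $\tau$ must serve all times and histories. A short horizon misses slow information, and a long one dilutes fast information. Agents whose uncertainty sometimes grows are excluded. The theorem also leaves open whether an agent with little memory can have a small ratio, since its worked examples all retain the exact posterior.

### 1.2 Information Versus Memory

The information ratio is due to Russo and Van Roy (2016). It has been extended to compressed targets (Dong and Van Roy, 2018), other potentials and exponents (Lattimore and György, 2021), episodic problems (Hao and Lattimore, 2022), drifting targets (Liu et al., 2023; Min and Russo, 2023), and chains of targets (Gouverneur et al., 2024). These analyses measure information over a fixed number of rounds or episodes. Gu et al. (2025) study how stopping times affect information acquisition in a particular bandit problem.

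Agents for general model classes, such as those of Foster et al. (2021), typically keep a weight for every model or else keep the data. Small memory is known to suffice for unstructured bandits (Liau et al., 2018; Huang et al., 2026) and Lipschitz bandits (Lyu and Huang, 2026).

The closest general result we know is that of Steinhardt et al. (2016). They simulate statistical query algorithms with memory logarithmic in the size of the class. Their concern is polynomial sample complexity. Ours is to preserve a regret bound for an arbitrary learning target.

### 1.3 Preview

Section 3 establishes a bound for all agents and environments that contains (1) as a special case. Even under the hypothesis of (1), it allows the horizon to be optimized separately at each time:

$$\mathrm{Regret}(T)\le2\sqrt{\mathbb I(\chi;\mathcal E)\,T\,\max_{t<T}\min_\tau\Gamma_{\tau,\epsilon,t}}+\sum_{t<T}\epsilon_t.$$

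We show that the constant is optimal. We also give an example in which our general bound is at most $4$, while (1) is at least $\sqrt T-2$ for every horizon and constant tolerance.

Section 4 applies the bound to memory. It constructs an agent that matches the full-memory guarantee within a factor $O(\log T)$ and stores, on average, at most $24$ short records per nat that it learns.

## 2 Environments and Agents

We use the framework of Lu et al. An environment $\mathcal E=(\mathcal A,\mathcal O,\rho)$ has finite action and observation sets. After history $H_t$ and action $A_t$, the observation $O_{t+1}$ is drawn from $\rho(\cdot|H_t,A_t)$. The function $\rho$ is random, and rewards are a known function of the history.

Let $V_*$ and $Q_*$ be the optimal value functions of $\mathcal E$ for duration $T$. The shortfall is $D_t=V_*(H_t)-Q_*(H_t,A_t)\ge0$. The shortfall decomposition (Lu et al., Section 4.1) gives the Bayesian regret as

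$$\mathrm{Regret}(T)=\sum_{t<T}\mathbb E[D_t].$$

As in (1), the interaction may continue beyond time $T$.

Information is measured in nats. The initial state $P_0$ is deterministic, and $\mathbb I(\chi;\mathcal E|P_t)$ is assumed finite for all $t$. We write $\mathbb I(\chi;\mathcal E|P_t\leftarrow P_t)$ for the mutual information given the realized value of $P_t$. This is a random variable with mean $\mathbb I(\chi;\mathcal E|P_t)$.

## 3 Cost-Benefit Analysis

### 3.1 Information Gain

Fix any filtration $(\mathcal G_t)$. It belongs to the analysis, and the agent need not observe it. Define

$$\Delta_t=\mathbb E[D_t|\mathcal G_t],\qquad U_t=\mathbb E\big[\mathbb I(\chi;\mathcal E|P_t\leftarrow P_t)\,\big|\,\mathcal G_t\big].$$

Split each expected change in uncertainty into a gain and a loss,

$$U_t-\mathbb E[U_{t+1}|\mathcal G_t]=x_t-f_t,$$

where $x_t$ and $f_t$ are nonnegative, integrable and $\mathcal G_t$-measurable. Positive and negative parts provide such a split for every agent. Other splits describe agents that learn and forget within one timestep. Charging for lost information in this way is familiar from nonstationary bandits (Liu et al., 2023; Min and Russo, 2023).

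For each $t<T$, choose a *horizon* $\tau_t\ge1$ such that $t+\tau_t$ is a stopping time, bounded by some constant $\overline T$. The *information budget* is

$$B=\mathbb I(\chi;\mathcal E)+\sum_{k<\overline T}\mathbb E[f_k].$$

Telescoping and $U_{\overline T}\ge0$ give

$$\sum_{k<\overline T}\mathbb E[x_k]\le B.\tag{2}$$

### 3.2 The Information Ratio

Let the tolerances $\epsilon_t$ be integrable and $\mathcal G_t$-measurable. Define the rate of information gain and the information ratio by

$$g_t=\frac{\mathbb E\big[\sum_{k=t}^{t+\tau_t-1}x_k\,\big|\,\mathcal G_t\big]}{\mathbb E[\tau_t|\mathcal G_t]},\qquad \Gamma_t=\frac{(\Delta_t-\epsilon_t)_+^2}{g_t},$$

with $0/0=0$. The supremum of $g_t$ over horizons is the index of Gittins (1979), with information in place of reward.

### 3.3 A Regret Bound

When horizons vary, many timesteps can claim credit for the same information, so $\sum_t\mathbb E[g_t]$ can exceed $B$. However, few timesteps can claim a high rate. The next lemma adapts the covering argument behind the maximal inequality of Hardy and Littlewood (1930).

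**Lemma 1.** *For all $\lambda>0$, $\sum_{t<T}\mathbb P(g_t>\lambda)\le B/\lambda$.*

*Proof.* Call $\{t,\dots,t+\tau_t-1\}$ the window of $t$. Scan $t=0,\dots,T-1$. Select $t$ if $g_t>\lambda$ and $t$ lies in the window of no previously selected time. Let $F_t$ be the event that $t$ is selected. Since $\{s+\tau_s>t\}\in\mathcal G_t$ for $s<t$, induction gives $F_t\in\mathcal G_t$. Then

$$\lambda\sum_{t<T}\mathbb P(g_t>\lambda)\overset{(a)}\le\lambda\sum_{t<T}\mathbb E[\mathbf 1_{F_t}\tau_t]\overset{(b)}\le\sum_{t<T}\mathbb E\Big[\mathbf 1_{F_t}\sum_{k=t}^{t+\tau_t-1}x_k\Big]\overset{(c)}\le B.$$

Step (a) holds because the selected windows cover every $t$ with $g_t>\lambda$. Step (b) follows by conditioning on $\mathcal G_t$. Step (c) follows from (2), because the selected windows are disjoint. ∎

**Theorem 2.** *Consider any agent, environment and horizons for which each $\Gamma_t$ is almost surely finite.*

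*(i) Let $C(u)=\sum_{t<T}\mathbb P(\Gamma_t>u^2)$. Then*

$$\mathrm{Regret}(T)\le2\sqrt B\int_0^\infty\sqrt{C(u)}\,du+\sum_{t<T}\mathbb E[\epsilon_t].$$

*In particular, if $\Gamma_t\le\overline\Gamma$ for all $t$, the first term is at most $2\sqrt{\overline\Gamma BT}$.*

*(ii) Suppose that $\sum_{t<T}\mathbf 1\{t\le k<t+\tau_t\}/\mathbb E[\tau_t|\mathcal G_t]\le\kappa$ almost surely for all $k$. Then*

$$\mathrm{Regret}(T)\le\sqrt{\kappa B\sum_{t<T}\mathbb E[\Gamma_t]}+\sum_{t<T}\mathbb E[\epsilon_t].$$

*One can take $\kappa=1$ for a common deterministic horizon, and $\kappa=1+\ln T$ whenever each $\tau_t$ is $\mathcal G_t$-measurable.*

*Proof.* Since $\Delta_t\le\epsilon_t+\sqrt{\Gamma_tg_t}$, it suffices to bound $\sum_t\mathbb E\sqrt{\Gamma_tg_t}$. By Lemma 1,

$$\begin{aligned}\sum_{t<T}\mathbb E\sqrt{\Gamma_tg_t}&=\int_0^\infty\!\!\int_0^\infty\sum_{t<T}\mathbb P(\Gamma_t>u^2,\,g_t>v^2)\,dv\,du\\&\le\int_0^\infty\!\!\int_0^\infty\min\{C(u),B/v^2\}\,dv\,du=2\sqrt B\int_0^\infty\sqrt{C(u)}\,du.\end{aligned}$$

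This proves (i). For (ii), the tower property and (2) give

$$\sum_{t<T}\mathbb E[g_t]=\mathbb E\Big[\sum_{k<\overline T}x_k\sum_{t<T}\frac{\mathbf 1\{t\le k<t+\tau_t\}}{\mathbb E[\tau_t|\mathcal G_t]}\Big]\le\kappa B,$$

and the bound follows from Cauchy–Schwarz.

For a common horizon $\tau$, the inner sum has at most $\tau$ nonzero terms, each equal to $1/\tau$. If $\tau_t$ is $\mathcal G_t$-measurable, term $t\le k$ is at most $1/(k-t+1)$. The sum is then at most $\sum_{i=1}^T1/i\le1+\ln T$. ∎

Under the hypothesis of (1), take the trivial filtration, $f_t=0$ and $\tau_t=\tau$. Part (ii) is then exactly (1). Choosing the best horizon at each time gives the following.

**Corollary 3.** *Suppose that $\mathbb I(\chi;\mathcal E|P_t)$ is nonincreasing and that each $\Gamma^*_t=\min_\tau\Gamma_{\tau,\epsilon,t}$ is finite. Then*

$$\mathrm{Regret}(T)\le\sqrt{\mathbb I(\chi;\mathcal E)\,\min\Big\{4T\max_{t<T}\Gamma_t^*,\ (1+\ln T)\sum_{t<T}\Gamma_t^*\Big\}}+\sum_{t<T}\epsilon_t.$$

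The minimum over $\tau$ is attained because the denominator in (1) tends to zero as $\tau$ grows.

The proof of Theorem 2 uses the target only through (2). It therefore also applies to a changing target, with $\chi_t$ in the definition of $U_t$ and $\chi_0$ in that of $B$.

### 3.4 Examples

In these examples the target determines the environment and the filtration is trivial. Tolerances are zero unless stated otherwise. In the first two, $P_t=H_t$.

**Sharpness.** Let $\chi$ be a fair bit. Observations are blank until $O_T=\chi$, at which point the agent receives $2\sum_tw_t\mathbf 1\{A_t=\chi\}$. Every agent has $\Delta_t=w_t$ and $\Gamma_t^*=w_t^2(T-t)/\ln2$.

Given any $\gamma_1\ge\dots\ge\gamma_T\ge0$, set $w_{T-k}=\sqrt{\gamma_k(\ln2)/k}$. Then $\Gamma^*_{T-k}=\gamma_k$, $B=\ln2$, and

$$\mathrm{Regret}(T)=\sqrt B\sum_{k=1}^T\sqrt{\gamma_k/k}=\sqrt B\int_0^\infty\sum_{k=1}^{C(u)}k^{-1/2}\,du.$$

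We have $\sum_{k\le n}k^{-1/2}\ge\max\{\sqrt n,2\sqrt n-2\}$. Hence part (i) is tight within a factor of two for every such profile of ratios. Taking $\gamma_k=1$ shows that its constant cannot be reduced. Taking $\gamma_k=1/k$ shows that the factor $1+\ln T$ in Corollary 3 cannot be replaced by anything below $\sum_{k\le T}1/k$.

**Fast and slow information.** Let $T\ge2$, and let $\chi$ consist of two independent fair bits. Action $A_0$ guesses the first for a prize of $2$, and $O_1$ reveals it. Action $A_1$ guesses the second for a prize of $2/\sqrt T$, and $O_T$ reveals it. Nothing else is rewarded or revealed. Then $\Gamma_0^*,\Gamma_1^*\le1/\ln2$, all other ratios vanish, and part (i) bounds regret by $4$.

Setting $\epsilon_t=\Delta_t$ makes either bound a tautology, so we evaluate (1) at a constant tolerance $\epsilon$. If $\epsilon\ge T^{-1/2}$, its right side is at least $\sqrt T$. Otherwise $\Gamma_{\tau,\epsilon,1}$ is finite only when $\tau\ge T-1$. The term for $t=0$ then makes the right side at least $(1-T^{-1/2})\sqrt{T-1}\ge\sqrt T-2$.

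**Forgetting.** Let $T$ be even. At each even time, an agent guesses a fixed fair bit for a prize of $2$ and is then shown it. At each odd time, it erases the bit. Its regret is $T/2$.

With $\tau_t=1$, we have $\sum_t\Gamma_t=T/(2\ln2)$ and $B=(1+T/2)\ln2$. The bound in part (ii) is thus at most $(T+1)/2$. Omitting the losses from $B$ would give $\sqrt{T/2}$, which is false for $T>2$.

## 4 Retaining Information

We now consider bandit environments, in which observations are drawn from $\rho(\cdot|A_t)$. Let $\overline R_a$ be the mean reward of action $a$ and $\overline R_*=\max_a\overline R_a$, so that $D_t=\overline R_*-\overline R_{A_t}$. The target has a fixed conditional law given $\mathcal E$ and is conditionally independent of the interaction.

A *belief* $\mu$ is a distribution over environments that is absolutely continuous with respect to the prior. A subscript $\mu$ indicates that $\mathcal E\sim\mu$. Let $\epsilon\ge0$ be a bounded function of $(\mathcal E,\chi)$, such as the shortfall of a target policy.

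**Assumption 4.** *For every belief $\mu$, there is an action distribution $\nu$ such that, with $A\sim\nu$ drawn independently and $O\sim\rho(\cdot|A)$,*

$$\big(\mathbb E_\mu[\overline R_*-\overline R_A-\epsilon]\big)_+^2\le\overline\Gamma\;\mathbb I_\mu(\chi;A,O).$$

This concerns information that is revealed, whether or not it is retained. For an agent with the exact posterior, (1) turns it into the regret bound $\sqrt{\overline\Gamma\,\mathbb I(\chi;\mathcal E)T}+T\,\mathbb E[\epsilon]$.

As in Russo and Van Roy (2018), $\nu$ can be supported on two actions. Indeed, the expectation and the information are both linear in $\nu$. Minimizing the first with the second held fixed is a linear program whose vertices have at most two nonzero entries.

By *memory* we mean the number of bits carried from one timestep to the next. The prior and update rule are fixed parts of the design, and computation within a timestep is unrestricted.

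### 4.1 Surprise

Fix $\mu$ and $\nu$. Let $Y_1,Y_2,\dots$ be the action-observation pairs produced by drawing actions independently from $\nu$. They are i.i.d. given $\mathcal E$.

Call a block of pairs *surprising* if updating $\mu$ on that block alone changes the probability of some set of environments by more than $1/4$. A batch $Y_1,\dots,Y_n$, with $n$ a power of two, is *kept* if it is surprising or if $n\ge2$ and one of its two halves is surprising. Let $Z_n$ list the number of occurrences of each pair if the batch is kept, and let $Z_n=\emptyset$ otherwise.

Selecting data by surprise is an established heuristic (Isele and Cosgun, 2018). The difficulty in analyzing it is that a discarded batch may hold many weak clues about the target. The next lemma shows that some batch length nevertheless preserves the rate of learning, up to logarithmic factors. It is proved in Appendix A.

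**Lemma 5.** *For every $\mu$, $\nu$ and target:*

*(i) $\mathbb P_\mu(Z_n\ne\emptyset)\le24\,\mathbb I_\mu(\mathcal E;Z_n)$ for every power of two $n$.*

*(ii) For every integer $J\ge0$,*

$$\mathbb I_\mu(\chi;Y_1)\le4096(J+2)\left(\sum_{j=0}^J\frac{\mathbb I_\mu(\chi;Z_{2^j})}{2^j}+\frac{\mathbb I_\mu(\chi;\mathcal E)}{2^J}\right).$$

### 4.2 Agent Design

Let $J=\lceil\log_2T\rceil$ and $L=J+2$. Starting from the prior, the agent repeats the following steps, making all choices by fixed deterministic rules.

1. At belief $\mu$, choose $\nu$ as in Assumption 4, supported on at most two actions.
2. Choose $n\in\{1,2,4,\dots,2^J\}$ to maximize $\mathbb I_\mu(\chi;Z_n)/n$.
3. Execute $n$ independent draws from $\nu$, keeping counts for each half of the batch.
4. Condition $\mu$ on $Z_n$, including when $Z_n=\emptyset$.

The epistemic state $P_t$ is the sequence of outcomes of the batches completed by time $t$. Each batch length is determined by earlier outcomes. Hence the current belief $\mu_t$ is exactly the law of $\mathcal E$ given $P_t$.

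The agent stores only the end time and counts of each kept batch. From these records and the clock, it can replay steps 1, 2 and 4 to recover $P_t$ and $\mu_t$. Up to time $T$, a record takes at most

$$b=(2|\mathcal O|+1)\lceil\log_2(T+1)\rceil$$

bits. The clock and running counts fit in two more records. If $M$ batches are kept by time $T$, the agent's entire memory is therefore at most $b(M+2)$ bits.

### 4.3 Regret and Memory

**Theorem 6.** *Under Assumption 4, this agent satisfies*

$$\mathrm{Regret}(T)\le192\,L\sqrt{\overline\Gamma\,\mathbb I(\chi;\mathcal E)\,T}+T\,\mathbb E[\epsilon],\qquad \mathbb E[M]\le24\,\mathbb I(\mathcal E;P_T).$$

*Proof.* Apply Theorem 2 with $\mathcal G_t=\sigma(P_t)$, so that $U_t=\mathbb I_{\mu_t}(\chi;\mathcal E)$. This process is constant within a batch. At the end of a batch, its expected decrease is

$$\mathbb I_\mu(\chi;\mathcal E)-\mathbb I_\mu(\chi;\mathcal E|Z_n)=\mathbb I_\mu(\chi;Z_n),$$

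because $\chi$ and $Z_n$ are independent given $\mathcal E$. We may therefore take $f_t=0$ and $B=\mathbb I(\chi;\mathcal E)$.

Let $\tau_t$ be the time remaining in the current batch. By step 2, $g_t\ge\mathbb I_{\mu_t}(\chi;Z_{2^j})/2^j$ for all $j\le J$. Given $P_t$, the action is an independent draw from $\nu$. Assumption 4 and Lemma 5(ii) then give

$$\Delta_t-\mathbb E_{\mu_t}[\epsilon]\le\sqrt{4096\,\overline\Gamma L\,(Lg_t+U_t/T)}\le64L\sqrt{\overline\Gamma g_t}+64\sqrt{\overline\Gamma LU_t/T}.$$

With $\epsilon_t=\mathbb E_{\mu_t}[\epsilon]+64\sqrt{\overline\Gamma LU_t/T}$, it follows that $\Gamma_t\le4096L^2\overline\Gamma$. Since $\mathbb E[U_t]\le B$, Theorem 2(i) and Jensen's inequality yield

$$\mathrm{Regret}(T)\le(128L+64\sqrt L)\sqrt{\overline\Gamma BT}+T\,\mathbb E[\epsilon].$$

For the memory bound, $P_k$ determines whether a batch ends at time $k+1$. By Lemma 5(i), the probability that a record is added at that time is at most $24\,\mathbb I(\mathcal E;P_{k+1}|P_k)$. Sum over $k<T$ and apply the chain rule. ∎

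Every agent with a discrete epistemic state has $\mathbb H(P_T)\ge\mathbb I(\mathcal E;P_T)$. The expected size of this agent's records is within a factor $O(b)$ of that limit.

For finite classes, both guarantees can be made independent of the prior.

**Corollary 7.** *Consider $N\ge2$ environments and a target with values in a finite set $\mathcal X$, where $|\mathcal X|\ge2$. Suppose that Assumption 4 holds with $\epsilon=0$ and $\overline\Gamma>0$ for every distribution on these environments. For each $T\ge2$, there is an agent that never uses more than*

$$O(|\mathcal O|\log N\log T)$$

*bits and whose expected regret in each environment is $O\big(\log T\sqrt{\overline\Gamma T\log|\mathcal X|}\big)$. The constants are universal.*

*Proof.* Let $R_0=192L\sqrt{\overline\Gamma T\ln|\mathcal X|}$ and $M_0=24\ln N$. Each prior $\mu$ with full support yields an agent by Theorem 6. Define $v^\mu\in\mathbb R_+^N$ by

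$$v^\mu_e=\frac{\text{its expected regret in environment }e}{R_0}+\frac{\mathbb E[M|\mathcal E=e]}{M_0}.$$

Theorem 6 gives $\mu\cdot v^\mu\le2$.

We claim that some convex combination of these vectors has every coordinate below $3$. Otherwise, a separating hyperplane gives a probability vector $q$ with $q\cdot v^\mu\ge3$ for all $\mu$. Taking $\mu=0.9q+0.1\cdot\mathrm{uniform}$ would give $\mu\cdot v^\mu\ge2.7$, a contradiction.

By Carathéodory's theorem, such a combination needs at most $N+1$ agents. Draw one according to its weight and store its index. In every environment, a $T$-step execution has expected regret at most $3R_0$. By Markov's inequality, it keeps more than $6M_0$ records with probability at most $1/2$.

Whenever this limit would be exceeded, erase the memory and restart with a fresh draw. Given the environment, successive runs are prefixes of independent $T$-step executions. Run $i+1$ starts only if the first $i$ executions exceed the limit. Shortfalls are nonnegative, so expected regret is at most $\sum_{i\ge0}2^{-i}\cdot3R_0=6R_0$. Memory never exceeds $b(6M_0+2)+\lceil\log_2(N+1)\rceil$ bits. ∎

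### 4.4 Examples

**Necessary memory.** Let $\chi\in\{1,\dots,N\}$ identify the environment. Arm $i$ yields observation and reward $\mathbf 1\{\chi=i\}$. For each set $S$, a further action yields observation $\mathbf 1\{\chi\in S\}$ and no reward.

Assumption 4 holds with $\epsilon=0$ and $\overline\Gamma=2$. If some value has probability $p>2/3$, its arm has shortfall $1-p$ and reveals at least $1-p$ nats. Otherwise some set has probability in $[1/3,2/3]$, and its action has shortfall $1$ and reveals more than $1/2$ nat.

Under the uniform prior, an agent with $m$ bits and action probabilities $\pi_t(\cdot|x)$ in memory state $x$ satisfies

$$\mathbb P(A_t=\chi)\le\frac1N\sum_x\sum_{i=1}^N\pi_t(i|x)\le\frac{2^m}N.$$

Regret at most $T/2$ therefore requires $m\ge\log_2N-1$. For binary observations, the memory in Corollary 7 is thus optimal in the worst case up to a factor $O(\log T)$.

**Sparse linear bandit.** Let rewards be Bernoulli with means $(1+\theta^\top a)/2$. Actions and $\theta$ lie in the unit ball of $\mathbb R^d$, and $\theta$ has at most $s$ nonzero entries. With the optimal action as target, Assumption 4 holds with $\epsilon=0$ and $\overline\Gamma=d/2$ (Russo and Van Roy, 2016).

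Quantize $\theta$ to $\tilde\theta$ with $\|\theta-\tilde\theta\|\le1/(2T)$, $\|\tilde\theta\|\le1-1/(4T)$ and $\mathbb H(\tilde\theta)=O(s\log(dT))$. Bounding KL-divergence by chi-squared divergence shows that each observation law under $\theta$ is within $1/T$ nats of that under $\tilde\theta$. Hence

$$\mathbb I(\mathcal E;P_T)\le\mathbb H(\tilde\theta)+\mathbb I(\mathcal E;H_T|\tilde\theta)\le\mathbb H(\tilde\theta)+1.$$

For every prior, Theorem 6 gives regret $O(\log T\sqrt{dT\log|\mathcal A|})$ with $O(s\log(dT)\log T)$ bits in expectation.

**Episodic environments.** An episodic problem is a bandit whose actions are deterministic policies and whose observations are trajectories. The regret bound of Theorem 6 does not involve $|\mathcal O|$, so it applies unchanged, with $T$ counting episodes.

In a Markov decision process with state set $\mathcal S$, transition counts are sufficient statistics and can replace trajectory counts. When the policies are Markov, a record holds at most $2|\mathcal S|^2$ counts, whatever the number of actions.

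## 5 Closing Remarks

Theorem 2 applies to every agent and environment, and its constants are sharp. Theorem 6 is narrower. It needs experiments that can be repeated and a ratio bound at every belief, and it makes no claim about computation. We have not optimized its constants, and we do not know whether its factor $\log T$ is necessary.

Some dependence of memory on the observations should be expected. With full feedback from $n$ experts, Srinivas et al. (2022) show that average regret $\delta$ requires $\Omega(n/(\delta^2T))$ bits, even for i.i.d. data. The best dependence on $|\mathcal O|$ in Corollary 7 remains open.

## Appendix A: Analysis of Discarded Batches

We prove Lemma 5, omitting the subscript $\mu$. Two ingredients are borrowed. The idea that an answer far from a median is informative appears in Roth and Roughgarden (2010) and Steinhardt et al. (2016). Comparing a batch with its two halves is the antithetic device of multilevel Monte Carlo (Giles and Szpruch, 2014; Blanchet and Glynn, 2015).

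Let $\tilde Z_n$ be the ordered batch if it is kept, and $\emptyset$ otherwise. Counts are sufficient statistics, so the law of $\tilde Z_n$ given $Z_n$ does not depend on $(\mathcal E,\chi)$. Thus $\tilde Z_n$ and $Z_n$ carry the same information about $\mathcal E$, and likewise about $\chi$.

### A.1 Frequency of Surprises

Consider any one of the at most three blocks that determine whether a batch is kept. Let $Z'$ equal that block if it is surprising, and $\emptyset$ otherwise. Then $Z'$ is a function of $\tilde Z_n$.

By Pinsker's inequality, the posterior after a surprising block has KL-divergence at least $2(1/4)^2=1/8$ from $\mu$. Hence

$$\mathbb P(Z'\ne\emptyset)\le8\,\mathbb I(\mathcal E;Z')\le8\,\mathbb I(\mathcal E;Z_n).$$

A union bound proves part (i).

### A.2 A Test Function

Fix a value $c$ of the target and write $\delta[X]=\mathbb E[X|\chi=c]-\mathbb E[X]$. Let $p$ be the law of $Y_1$ and $p_c$ its law given $\chi=c$. For almost every $c$, the ratio $q=p_c/p$ is well defined on the support of $p$. Let $K=\mathbf d_{\rm KL}(p_c\|p)$. We assume $K>0$, since otherwise the final inequality (7) is trivial.

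Define

$$\psi(q)=q\ln q-q+1,\qquad h=\frac{\psi(q)}{q-1},\qquad \Phi(x)=e^{|x|}-1-|x|,$$

with $h=0$ where $q=1$. Then

$$\delta[h(Y_1)]=K,\qquad \mathbb E[\Phi(h(Y_1))]\le K.\tag{3}$$

The equality holds because $\sum_yp(y)\psi(q(y))=K$. For the inequality, it suffices to show $\Phi(h)\le\psi(q)$.

- If $q<1$, then $0\le\psi(q)\le(q-1)^2$. So $|h|\le1$ and $\Phi(h)\le h^2\le\psi(q)$.
- If $q>1$, then $0\le h\le\ln q$. So $\Phi(h)\le q-1-\ln q\le\psi(q)$, where the last step is $(q+1)\ln q\ge2(q-1)$.

### A.3 Concentration

Let $\theta=\mathbb E[h(Y_1)|\mathcal E]$, and let $m$ be a median of $\theta$. Let $G$ be the set of environments with $\mathbb E[\Phi(h(Y_1))|\mathcal E]\le8K$. By (3) and Markov's inequality, $\mu(G)\ge7/8$.

Write $\overline h_n=\frac1n\sum_{i\le n}h(Y_i)$. For $|s|\le1$, we have $e^{sx}\le1+sx+s^2\Phi(x)$. Applying this with $s=\lambda/n$ to each observation gives, on $G$,

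$$\mathbb E\big[e^{\lambda(\overline h_n-\theta)}\,\big|\,\mathcal E\big]\le e^{8K\lambda^2/n}\qquad(|\lambda|\le n).$$

Define

$$\xi_n=(\overline h_n-m)\,\mathbf 1\{Y_1,\dots,Y_n\text{ is not surprising}\}.$$

The sets $G\cap\{\theta\le m\}$ and $G\cap\{\theta\ge m\}$ each have $\mu$-probability at least $3/8$. After an unsurprising block, each has posterior probability at least $1/8$. On one of them, according to the sign of $\overline h_n-m$, we have $|\overline h_n-\theta|\ge|\xi_n|$. Therefore

$$\cosh(\lambda\xi_n)-1\le8\,\mathbb E\big[\mathbf 1_G\big(\cosh(\lambda(\overline h_n-\theta))-1\big)\,\big|\,Y_1,\dots,Y_n\big].$$

This also holds for a surprising block, since the left side is then zero. Taking expectations and using Bernoulli's inequality,

$$\mathbb E\cosh(\lambda\xi_n)\le1+8\big(e^{8K\lambda^2/n}-1\big)\le e^{64K\lambda^2/n}\qquad(0\le\lambda\le n).\tag{4}$$

### A.4 Information Across Scales

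Let $\xi'_{n/2}$ be the analogue of $\xi_{n/2}$ for the second half of a batch of length $n$. Define

$$W_1=h(Y_1)-m-\xi_1,\qquad W_n=\tfrac12\xi_{n/2}+\tfrac12\xi'_{n/2}-\xi_n\quad(n\ge2).$$

If the batch is discarded, every indicator in $W_n$ equals one, and $W_n=0$. So $W_n$ is a function of $\tilde Z_n$. The two halves have the same law, both unconditionally and given $\chi=c$. Telescoping and (3) therefore give

$$K=\sum_{j=0}^J\delta[W_{2^j}]+\delta[\xi_{2^J}].\tag{5}$$

We next show that, for $X=W_n$ or $X=\xi_n$,

$$\mathbb E\cosh(\lambda X)\le e^{512K\lambda^2/n}\qquad(0\le\lambda\le n/4).\tag{6}$$

For $\xi_n$, this follows from (4). For $W_n$ with $n\ge2$, it follows from (4) and the convexity bound

$$\cosh(\lambda W_n)\le\tfrac14\cosh(2\lambda\xi_{n/2})+\tfrac14\cosh(2\lambda\xi'_{n/2})+\tfrac12\cosh(2\lambda\xi_n).$$

For $W_1$, we have $|W_1|\le|h(Y_1)|+|m|$. Since $m$ is a median and $x^2\le2\Phi(x)$, we also have $m^2\le2\mathbb E[\theta^2]\le2\mathbb E[h(Y_1)^2]\le4K$. Hence

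$$\mathbb E\cosh(\lambda W_1)\le\tfrac12\mathbb E\cosh(2\lambda h(Y_1))+\tfrac12\cosh(2\lambda m)\le\tfrac12(1+4K\lambda^2)+\tfrac12e^{8K\lambda^2},$$

which completes the proof of (6).

By Jensen's inequality, the arithmetic-geometric mean inequality and (6),

$$\mathbb Ee^{\lambda(X-\mathbb EX)}\le\mathbb Ee^{\lambda X}\,\mathbb Ee^{-\lambda X}\le(\mathbb E\cosh(\lambda X))^2\le e^{1024K\lambda^2/n}.$$

For a random variable $Z$, let $d_c(Z)$ be the KL-divergence of its law given $\chi=c$ from its unconditional law. If $X$ is a function of $Z$, the Donsker–Varadhan inequality gives

$$\lambda\,\delta[X]\le d_c(Z)+\ln\mathbb Ee^{\lambda(X-\mathbb EX)}.$$

With $L=J+2$ and $\lambda=n/(2048L)$, this becomes

$$\delta[X]\le\frac{2048L\,d_c(Z)}n+\frac K{2L}.$$

Apply this to each of the $L$ terms in (5), and subtract $K/2$ from both sides. We obtain

$$K\le4096L\left(\sum_{j=0}^J\frac{d_c(\tilde Z_{2^j})}{2^j}+\frac{d_c(Y_1,\dots,Y_{2^J})}{2^J}\right).\tag{7}$$

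The test function depends on $c$, but the rule for keeping a batch does not. Averaging (7) over $c$ therefore turns each divergence into a mutual information. Finally, data processing gives $\mathbb I(\chi;Y_1,\dots,Y_{2^J})\le\mathbb I(\chi;\mathcal E)$, which proves part (ii). ∎
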